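\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\mR{\mathbb{R}}
\def\bx{{\bf x}}
\def\bv{{\bf v}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the asymptotic formula for the generalization error of margin based classification methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Yang used the replica method to express the limiting test error of a ridge regularized large-margin classifier, trained on Gaussian data with general covariance, through six nonlinear equations. We give a short and self-contained proof of their formula. The training problem is placed in a six-parameter family whose mean optimal value nearly solves a Hamilton--Jacobi equation. The Hamiltonian is a fixed quadratic form, and the six equations say that a straight characteristic joins a decoupled problem to the original one. No Gaussian comparison inequality, minimax theorem, message passing or leave-one-out analysis is used. The convergence is almost sure, and the loss needs neither smoothness nor a growth condition. Following the characteristic backwards shows that the equations have a solution.
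\end{abstract}

\section{Introduction}

Many classification rules are obtained by minimizing a convex function of the margins plus a ridge penalty. The support vector machine (SVM), distance weighted discrimination (DWD) and penalized logistic regression (PLR) are of this kind. To compare them when the sample size $n$ and the dimension $p$ are of the same order, one needs the exact limit of the test error. Proposition 1 of \cite{HY} gives this limit for Gaussian covariates with general covariance. Its derivation is a replica calculation, which is not rigorous.

The formula was proved by \cite{Lou}, as a case of a theorem on general convex losses and penalties. They use the comparison inequality of \cite{Gor} in its convex min-max form \citep{Sto,TOH}, as \cite{MRSY} had done for the hard margin SVM. On this route one replaces the training problem by an auxiliary min-max problem, reduces that to a scalar problem, studies the scalar saddle point, transfers the conclusion to the estimator, and matches the optimality conditions with the replica equations. Related formulas have been proved by message passing \citep{GAK} and by the Kac--Rice formula \citep{AMS}.

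The aim of this paper is a simpler proof. We deform the training problem into one with no design matrix, along a path on which the order parameters do not move. One deterministic inequality, expressing the monotonicity of the subgradient, supplies all the regularity. Gaussian integration by parts then gives a first order equation for the mean optimal value, and Gronwall's inequality shows that the order parameters stay constant. At the decoupled end of the path they can be read off, and this gives the six equations directly.

The use of Hamilton--Jacobi equations for disordered systems goes back to \cite{Gue} and was developed by \cite{Mou}; see \cite{CM} for perceptron models and \cite{BM} for the related adaptive interpolation. The work closest to ours in method is \cite{ZLTL}. They already transport the moments of a convex estimator along a straight characteristic, and they allow non-Gaussian data and nonsmooth penalties. Their interpolation deletes observations at random. Its Hamiltonian contains the loss and is identified by a cavity argument and a Gaussian approximation theorem, for strictly convex losses with four bounded derivatives. This excludes SVM and DWD. We instead shrink the design matrix and put external fields on the margins as well as on the coefficients. The Hamiltonian is then a quadratic form that does not involve the loss, and neither of those two steps is needed. Lipschitz estimates for the estimator as a function of the design, followed by integration by parts, are also the basis of \cite{BZ} and \cite{Bel}.

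Section \ref{main} states the formula, gives a condition under which its equations can be solved, and treats the spiked model. Section \ref{conc} concludes. Complete proofs are in the appendix.

\section{Main analytical results}\label{main}

\subsection{The margin based classifier}

We observe independent pairs $(\bx_i,y_i)\in\mR^p\times\{\pm1\}$, $1\le i\le n$, with
\[
\bx_i\sim N(0,\Sigma),\qquad P(y_i=+1\mid\bx_i)=g(\bx_i^T\theta_\star),
\]
where $g:\mR\to[0,1]$ is monotone. The loss is any convex nonincreasing function $V:\mR\to[0,\infty)$ that tends to $0$ at $+\infty$. Besides SVM, DWD and PLR, this includes the exponential loss. Write $|\cdot|$ for the Euclidean norm. For $\tau>0$ the estimator is
\begin{equation}\label{class}
\hat\theta=\argmin_{\theta\in\mR^p}\left\{\sum_{i=1}^nV\left(\frac{y_i\bx_i^T\theta}{\sqrt p}\right)+\frac\tau2|\theta|^2\right\}.
\end{equation}
Its test error is $\cE_n=P(y_{new}\bx_{new}^T\hat\theta\le0)$, the probability being over a fresh pair only.

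\subsection{Asymptotic generalization error}

Let $n,p\to\infty$ with $n/p\to\alpha\in(0,\infty)$, and let $\Sigma=\sum_j\lambda_j\bv_j\bv_j^T$ be a spectral decomposition. Put $\rho_n=(\theta_\star^T\Sigma\theta_\star)^{1/2}$ and $w_j=\sqrt{p\lambda_j}\,\theta_\star^T\bv_j/\rho_n$. The assumptions are those of \cite{HY}.

\begin{assump}\label{as1}
There are constants $0<C_1\le C_2<\infty$ with $C_1\le\lambda_j\le C_2$ for all $j$ and $n$.
\end{assump}

\begin{assump}\label{as2}
We have $\rho_n\to\rho\in(0,\infty)$, and $p^{-1}\sum_j\delta_{(\lambda_j,w_j)}$ converges weakly to the law $\mu$ of a pair $(X,W)$ with $EW^2=1$.
\end{assump}

Let $Z_1\sim N(0,1)$, let $Y\in\{\pm1\}$ satisfy $P(Y=+1\mid Z_1)=g(\rho Z_1)$, and put $S=YZ_1$. Let $Z\sim N(0,1)$ be independent of $S$; it is the variable $YZ_2$ of \cite{HY}. Define
\[
\psi(x,q)=\argmin_{r\in\mR}\left\{V(r)+\frac{(r-x)^2}{2q}\right\},\qquad \chi(x,q)=\psi(x,q)-x.
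\]
The function $\chi(\cdot,q)$ is nonincreasing and $1$-Lipschitz, and comparison with $r=x$ gives $\chi(x,q)^2\le2qV(x)$. With $\chi=\chi(RS+\sqrt{q_0-R^2}\,Z,q)$, set
\[
\phi_1=E(\chi S),\qquad\phi_2=E(\chi Z),\qquad\phi_3=E(\chi^2),
\]
\[
f_0=E\frac{X}{\xi X+\tau},\quad f_1=E\frac{W^2X}{\xi X+\tau},\quad f_2=E\frac{X^2}{(\xi X+\tau)^2},\quad f_3=E\frac{W^2X^2}{(\xi X+\tau)^2}.
\]
The replica equations for $(\xi_0,\xi,\hat R,q_0,R,q)$, defined for $q>0$ and $q_0>R^2$, are
\begin{align}
\xi_0&=\frac{\alpha\phi_3}{q^2},&\xi&=-\frac{\alpha\phi_2}{q\sqrt{q_0-R^2}},&\hat R&=\frac\alpha q\left[\phi_1-\frac{R\phi_2}{\sqrt{q_0-R^2}}\right],\label{eqA}\\
q_0&=\xi_0f_2+\hat R^2f_3,&R&=\hat Rf_1,&q&=f_0.\label{eqB}
\end{align}

\begin{proposition}\label{prop1}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $q_0^\star,R^\star$ come from any solution of (\ref{eqA})--(\ref{eqB}). Then, almost surely,
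\[
\frac{\hat\theta^T\Sigma\hat\theta}{p}\to q_0^\star,\qquad\frac{\theta_\star^T\Sigma\hat\theta}{\rho_n\sqrt p}\to R^\star,\qquad
\cE_n\to\cE^\star=P\left(\frac{R^\star}{\sqrt{q_0^\star-R^{\star2}}}\,YZ_1+Z\le0\right).
\]
In particular, all solutions have the same $q_0^\star$ and $R^\star$.
\end{proposition}

This is Proposition 1 of \cite{HY}, with two points of the printed statement put right. First, the factor $1/\sqrt p$ in (\ref{class}) appears only in their equation (A1), but it is the normalization for which the equations are derived. Second, their display (4) omits the term $Z$. Without it $\cE^\star$ would depend on the solution only through the sign of $R^\star$. The form above agrees with Theorem 1 of \cite{Lou}.

\subsection{Existence of a solution}

\cite{HY} take the existence of a solution for granted. Some condition is needed: if $V(0)=0$, then $\hat\theta=0$, and Proposition \ref{prop1} shows that there is none. The following condition holds for all the losses named above.

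\begin{proposition}\label{prop2}
Let Assumptions \ref{as1} and \ref{as2} hold. If $V(0)>0$ and $V$ is differentiable at $0$, then (\ref{eqA})--(\ref{eqB}) have a solution.
\end{proposition}

Statements of this kind are often obtained from a separate optimization problem in a Hilbert space \citep{MRSY,BK}. Here we run the proof of Proposition \ref{prop1} in the opposite direction.

\subsection{Special example: spiked population model}

Let $\Sigma=I+\sum_{k\le K}(\ell_k-1)\bv_k\bv_k^T$ and $|\theta_\star|=1$, with $K$, $\ell_k>1$ and $R_k=\bv_k^T\theta_\star$ fixed. If some $R_k\ne0$, then $w_k$ has order $\sqrt p$ and the requirement $EW^2=1$ fails. However, apart from $\rho_n\to\rho$, Assumption \ref{as2} serves only to give the four limits (\ref{spec}) below. Put $\ell_{K+1}=1$, $R_{K+1}^2=1-\sum_{k\le K}R_k^2$ and $\rho^2=\sum_{k\le K+1}\ell_kR_k^2$. Those limits, and hence both propositions, hold with
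\[
f_0=\frac1{\xi+\tau},\quad f_2=f_0^2,\quad f_1=\frac1{\rho^2}\sum_{k=1}^{K+1}\frac{\ell_k^2R_k^2}{\xi\ell_k+\tau},\quad f_3=\frac1{\rho^2}\sum_{k=1}^{K+1}\frac{\ell_k^3R_k^2}{(\xi\ell_k+\tau)^2}.
\]
These are the expressions used by \cite{HY} for this model.

\section{Conclusion}\label{conc}

We have proved the formula of \cite{HY}, with almost sure convergence, for their whole family of losses. After a change of variables, the six unknowns are two squared norms, two responses to external fields and two overlaps. Together they form the velocity of a characteristic. The equation of motion is the same for every loss and every covariance, since these enter only through the initial condition. This is why the hinge loss requires no separate treatment. The argument does rely on Gaussian covariates and on $\tau>0$, so it does not replace the more general theorems cited in the introduction.

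\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

We use three textbook facts about Gaussian variables. Let $\zeta\sim N(0,I/p)$ in any dimension, and let $H$ be a locally Lipschitz function of $\zeta$ whose gradient has polynomial growth. Then
\begin{equation}\label{gauss}
E(\zeta_kH)=p^{-1}E\,\partial_kH,\qquad E(H-EH)^4\le18p^{-2}E|\nabla H|^4.
\end{equation}
The first is integration by parts. The second is the Poincar\'e inequality $\mathrm{Var}\,H\le p^{-1}E|\nabla H|^2$ used twice: for centered $H$,
\[
EH^4=\mathrm{Var}(H^2)+(\mathrm{Var}\,H)^2\le\frac4pE(H^2|\nabla H|^2)+\frac1{p^2}E|\nabla H|^4\le\frac12EH^4+\frac9{p^2}E|\nabla H|^4.
\]
The third is proved by a net argument \citep[Theorem 4.6.1]{Ver}. There is an absolute constant $C_0$ such that an $l\times k$ matrix $\Gamma$ with independent $N(0,1)$ entries satisfies, with probability at least $1-2\exp(-r^2)$,
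\begin{equation}\label{sv}
\big|\,|\Gamma x|-\sqrt l\,\big|\le C_0(\sqrt k+r)\quad\text{for all unit vectors }x\in\mR^k.
\end{equation}

\section*{Proof of Proposition \ref{prop1}}

\subsection*{Step 1. A family of problems}

Put $e=\Sigma^{1/2}\theta_\star/\rho_n$, $\Pi=I-ee^T$ and $A=\tau\Sigma^{-1}$. Then $|e|=1$ and $A\succeq\gamma I$ with $\gamma=\tau/C_2$. Use orthonormal coordinates in which $e$ is the last basis vector. The matrix with rows $y_i\bx_i^T\Sigma^{-1/2}/\sqrt p$ can be written as $G+se^T$, where $Ge=0$. The labels depend on $\Sigma^{-1/2}\bx_i$ only through its last coordinate. Hence the entries $G_{ij}$, $j<p$, are independent $N(0,1/p)$ and independent of $s$. Dividing (\ref{class}) by $p$, we see that $\hat\beta=\Sigma^{1/2}\hat\theta/\sqrt p$ minimizes
\begin{equation}\label{orig}
L\big((G+se^T)\beta\big)+\tfrac12\beta^TA\beta,\qquad L(m)=\frac1p\sum_{i=1}^nV(\sqrt p\,m_i).
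\end{equation}

The variables $S_i=\sqrt p\,s_i$ are independent, with density $\varphi(x)\{g(\rho_nx)+1-g(-\rho_nx)\}$, where $\varphi$ is the standard normal density. A monotone $g$ is continuous almost everywhere, so this law tends to that of $S$ in total variation. Also $|S_i|$ has the law of $|Z|$. By fourth moments and the Borel--Cantelli lemma, almost surely the empirical law of the $S_i$ converges to the law of $S$, together with its second moment. From now on expectations are conditional on $s$. Constants depend on $s$ only through the bound $|s|^2\le2\alpha$, valid for large $n$. So it will not matter how samples of different sizes are coupled.

Take $h\sim N(0,I_n/p)$ and $z\sim N(0,\Pi/p)$, independent of each other and of the data. For $t\in[0,1]$ and
\[
\omega=(v,\xi_0,q,\xi,R,\kappa)\in\Omega=(0,\infty)^4\times\mR^2,
\]
define
\[
M=\sqrt t\,G+t\,se^T,\qquad a=\sqrt v\,h+Rs,\qquad b=\sqrt{\xi_0}\,z+\kappa e,
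\]
\begin{equation}\label{F}
F(t,\omega)=\min_{\beta\in\mR^p,\,m\in\mR^n}\left\{L(m)+\frac{|m-M\beta-a|^2}{2q}+\frac12\beta^T(A+\xi\Pi)\beta-b^T\beta\right\},
\end{equation}
and $\cF=EF$. The objective is strongly convex. Its minimizer, with $u=(m-M\beta-a)/q$, is characterized by
\begin{equation}\label{kkt}
m=M\beta+a+qu,\qquad-u\in\partial L(m),\qquad(A+\xi\Pi)\beta=M^Tu+b.
\end{equation}
At $t=0$ the problem decouples. At $t=1$ and $\omega=0$, the system (\ref{kkt}) is the optimality condition of (\ref{orig}), so it is solved by $\hat\beta$ and some $\hat m,\hat u$.

Compare two solutions of (\ref{kkt}), with arbitrary data $(M,a,b,q,\xi)$ and $(M',a',b',q',\xi')$ where $\xi\ge0$. Let $\Delta$ denote unprimed minus primed. Convexity of $L$ gives $\Delta u^T\Delta m\le0$. Substituting the first and third equations of (\ref{kkt}) yields
\begin{equation}\label{stab}
\gamma|\Delta\beta|^2+q|\Delta u|^2\le\Delta\beta^T\big(\Delta M^Tu'+\Delta b-\Delta\xi\,\Pi\beta'\big)-\Delta u^T\big(\Delta M\beta'+\Delta a+\Delta q\,u'\big).
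\end{equation}

Until the end of Step 3, $\omega$ ranges over a compact convex subset of $\Omega$, and constants $C$ may depend on this set but not on $n$ or $t$. Let $\Lambda=1+|h|+|z|$. Comparing the minimum in (\ref{F}) with the value at $(\beta,m)=(0,0)$ gives the first bound below, and (\ref{stab}) then gives the second:
\begin{equation}\label{lip}
|\beta|+|u|\le C\Lambda,\qquad|\Delta\beta|+|\Delta u|\le C(|\Delta a|+|\Delta b|)+C\Lambda'(\|\Delta M\|+|\Delta q|+|\Delta\xi|).
\end{equation}
Here $\|\cdot\|$ is the operator norm.

\subsection*{Step 2. The Hamilton--Jacobi equation}

For fixed $M$, the pair $(\beta,u)$ is a $C$-Lipschitz function of $(a,b_1,\dots,b_{p-1})$. This vector has a density, so by Rademacher's theorem it is almost surely a point of differentiability. Define the order parameters
\[
\Theta=\left(|\Pi\beta|^2,\ \ |u|^2,\ \ \frac1p\sum_{j<p}\frac{\partial\beta_j}{\partial b_j},\ \ -\frac1p\sum_{i}\frac{\partial u_i}{\partial a_i},\ \ e^T\beta,\ \ s^Tu\right),\qquad T(t,\omega)=E\Theta.
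\]
By (\ref{stab}) and (\ref{lip}), $\Theta_3$ and $\Theta_4$ lie in $[0,C]$. The other four coordinates have gradients in $(G,h,z)$ bounded by $C\Lambda^2$, so (\ref{gauss}) gives
\begin{equation}\label{conc4}
E(\Theta_k-T_k)^4\le Cp^{-2},\qquad k=1,2,5,6.
\end{equation}
Introduce the quadratic form
\[
Q(\omega)=\tfrac12(v\xi-\xi_0q)-R\kappa=\tfrac12\omega^TJ\omega,
\]
where $J$ is a fixed invertible symmetric $6\times6$ matrix.

\begin{lemma}\label{hj}
The function $T$ is continuous, bounded by $C$, and $C$-Lipschitz in $\omega$. Moreover
\[
\nabla_\omega\cF=JT,\qquad\text{and, for }t>0,\qquad|\partial_t\cF-Q(T)|\le Cp^{-1/2}.
\]
\end{lemma}

\begin{proof}
The parameters enter only the smooth part of (\ref{F}), and the minimizer depends continuously on them. The envelope theorem therefore gives
\begin{align*}
\nabla_\omega F&=\left(-\frac{h^Tu}{2\sqrt v},\ -\frac{z^T\beta}{2\sqrt{\xi_0}},\ -\frac{|u|^2}2,\ \frac{|\Pi\beta|^2}2,\ -s^Tu,\ -e^T\beta\right),\\
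\partial_tF&=-\frac{u^TG\beta}{2\sqrt t}-\Theta_5\Theta_6.
\end{align*}
By (\ref{lip}) we may differentiate under the expectation. Integration by parts gives $Eh^Tu=-\sqrt v\,T_4$ and $Ez^T\beta=\sqrt{\xi_0}\,T_3$, whence $\nabla_\omega\cF=JT$. By (\ref{lip}) again, $\nabla_\omega F$ is continuous, bounded by $C\Lambda^2$, and $C\Lambda^2$-Lipschitz in $\omega$. This proves the claims about $T$.

In (\ref{kkt}), adding $\epsilon$ to $M_{ij}$ has the same effect as adding $\epsilon\beta_j$ to $a_i$ and $\epsilon u_i$ to $b_j$, where $(\beta,u)$ is the perturbed solution. Letting $\epsilon\to0$ shows that, on the solution and for $j<p$,
\[
\frac{\partial}{\partial M_{ij}}=\beta_j\frac{\partial}{\partial a_i}+u_i\frac{\partial}{\partial b_j}\qquad\text{almost surely}.
\]
Integration by parts in $G$ now gives
\[
\frac{Eu^TG\beta}{\sqrt t}=\frac1pE\sum_{i}\sum_{j<p}\frac{\partial(u_i\beta_j)}{\partial M_{ij}}
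=E(\Theta_2\Theta_3-\Theta_1\Theta_4)+\frac1pE\sum_{i}\sum_{j<p}u_i\beta_j\left(\frac{\partial\beta_j}{\partial a_i}+\frac{\partial u_i}{\partial b_j}\right).
\]
The last double sum is at most $C|u||\beta|$ in absolute value, since the Jacobians have operator norm at most $C$. Thus $\partial_t\cF=EQ(\Theta)+O(1/p)$. Each of the three products in $Q(\Theta)$ has one factor covered by (\ref{conc4}), and its other factor has bounded variance. By the Cauchy--Schwarz inequality, $EQ(\Theta)=Q(T)+O(p^{-1/2})$.
\end{proof}

\subsection*{Step 3. The order parameters are constant along characteristics}

\begin{lemma}\label{char}
Fix $c,d\in\mR^6$ and $t_1\in(0,1]$ such that $\omega_t=d+(1-t)c$ lies in $\Omega$ for $0\le t\le t_1$. Then, for all $t,t_0\in[0,t_1]$,
\[
|T(t,\omega_t)-c|^2\le C\big(|T(t_0,\omega_{t_0})-c|^2+p^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
For $\eta$ in a small fixed ball about $0\in\mR^6$, put
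\[
D(t,\eta)=\cF(t,\omega_t+\eta)-\eta^TJc+tQ(c),\qquad N(t)=|\nabla_\eta D(t,0)|.
\]
We have $Q(T)-c^TJT+Q(c)=Q(T-c)$. So Lemma \ref{hj} gives, with $T=T(t,\omega_t+\eta)$,
\[
\nabla_\eta D=J(T-c),\qquad\partial_tD=Q(T-c)+O(p^{-1/2}).
\]
Since $T$ is Lipschitz in $\eta$ and $J$ is invertible, it follows that
\[
|D(t,\eta)-D(t,0)-\eta^T\nabla_\eta D(t,0)|\le C|\eta|^2,\qquad|\partial_tD(t,\eta)|\le C\big(N(t)^2+|\eta|^2+p^{-1/2}\big).
\]
Use the first bound at the times $t$ and $t_0$. Integrate the second between these times, both at $\eta$ and at $0$. Together with $|\eta|N(t_0)\le|\eta|^2+N(t_0)^2$, this gives
\[
\eta^T\nabla_\eta D(t,0)\le C\left(|\eta|^2+N(t_0)^2+p^{-1/2}+\left|\int_{t_0}^tN(r)^2dr\right|\right).
\]
Now take $\eta=\epsilon\nabla_\eta D(t,0)$. As $N$ is bounded, we can fix $\epsilon>0$, independent of $n$, such that $\eta$ lies in the ball and $C\epsilon\le1/2$. The left side is $\epsilon N(t)^2$, and $C|\eta|^2$ is at most half of it. Hence, with a new constant,
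\[
N(t)^2\le C\left(N(t_0)^2+p^{-1/2}+\left|\int_{t_0}^tN(r)^2dr\right|\right).
\]
Gronwall's inequality finishes the proof.
\end{proof}

\subsection*{Step 4. The decoupled problem}

Let $t=0$, so that $M=0$. Then
\[
\sqrt p\,u_i=\chi(RS_i+\sqrt v\sqrt p\,h_i,\,q)/q,\qquad\beta=B(\sqrt{\xi_0}\,z+\kappa e),\qquad B=(A+\xi\Pi)^{-1}.
\]
Since $\chi$ is Lipschitz, the convergence of the empirical law of the $S_i$ gives the limits of $T_2=E|u|^2$, $T_4=-Eh^Tu/\sqrt v$ and $T_6=Es^Tu$. The other coordinates are
\[
T_1=\frac{\xi_0}p\tr(\Pi B\Pi B)+\kappa^2|\Pi Be|^2,\qquad T_3=\frac1p\tr(\Pi B),\qquad T_5=\kappa\,e^TBe.
\]
Let $B_0=(A+\xi I)^{-1}=\Sigma(\xi\Sigma+\tau I)^{-1}$. The matrix $B-B_0$ has rank one and bounded norm, and $Be=B_0e/(1-\xi e^TB_0e)$. We have $e^T\bv_j=w_j/\sqrt p$, so $p^{-1}\sum_jw_j^2=1=EW^2$ and the $w_j^2$ are uniformly integrable. Assumptions \ref{as1} and \ref{as2} thus give
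\begin{equation}\label{spec}
p^{-1}\tr B_0\to f_0,\qquad e^TB_0e\to f_1,\qquad p^{-1}\tr B_0^2\to f_2,\qquad e^TB_0^2e\to f_3.
\end{equation}
Note that $\xi f_1<1$, and change variables by
\[
q_0=v+R^2,\qquad\hat R=\kappa/(1-\xi f_1).
\]
We have shown that, for every $\omega\in\Omega$,
\begin{equation}\label{Psi}
T(0,\omega)\to\Psi(\omega)=\left(\xi_0f_2+\hat R^2(f_3-f_1^2),\ \ \frac{\alpha\phi_3}{q^2},\ \ f_0,\ \ -\frac{\alpha\phi_2}{q\sqrt v},\ \ \hat Rf_1,\ \ \frac{\alpha\phi_1}q\right).
\end{equation}

The equation $\Psi(\omega)=\omega$ is exactly the system (\ref{eqA})--(\ref{eqB}). Its four middle coordinates are the equations for $\xi_0$, $q$, $\xi$ and $R$. Given these, $\kappa=\hat R-\xi R$, and the first and last coordinates become the equations for $q_0$ and $\hat R$.

Every solution corresponds to a point of $\Omega$. Indeed, if $\chi(\cdot,q)$ vanished identically, the equations would give $\xi_0=\hat R=0$ and $q_0=0$, which is excluded. As $\chi(\cdot,q)$ tends to $0$ at $+\infty$, it is nonconstant and nonincreasing. Hence $\phi_3>0>\phi_2$, that is, $\xi_0>0$ and $\xi>0$.

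\subsection*{Step 5. The original problem}

\begin{lemma}\label{bound}
There is a constant that almost surely bounds $\|G\|$, $|h|$, $|z|$, $|\hat\beta|$ and $|\hat u|$ for all large $n$.
\end{lemma}

\begin{proof}
For $G$, $h$ and $z$, use (\ref{sv}) with $r=\sqrt p$. Comparison with $\beta=0$ in (\ref{orig}) gives $\gamma|\hat\beta|^2\le2nV(0)/p$. The numbers $U_i=\sqrt p\,\hat u_i$ lie in $-\partial V(\sqrt p\,\hat m_i)$. If $V$ is Lipschitz, as for SVM, DWD and PLR, they are bounded and we are done.

In general, $U_i\ge0$, and convexity gives $V(-1)\ge U_i(1+\sqrt p\,\hat m_i)$. Since $\hat u^T\hat m=\hat\beta^TA\hat\beta\ge0$, summation yields $\sum_iU_i\le nV(-1)$. Split $\hat u=u^{(1)}+u^{(2)}$, where $u^{(1)}$ keeps the $k=\lceil\epsilon n\rceil$ largest coordinates. The remaining $U_i$ are at most $V(-1)/\epsilon$, so $|u^{(2)}|$ is bounded for fixed $\epsilon$. By (\ref{kkt}), $G^T\hat u=\Pi A\hat\beta$, so $|G^Tu^{(1)}|$ is bounded too. Apply (\ref{sv}), with $l=p-1$ and $r=\sqrt p/(4C_0)$, to each set of $k$ rows of $\sqrt p\,G$. For a small fixed $\epsilon$, the total failure probability $2\binom nk\exp(-r^2)$ is exponentially small. Outside that event, $|G^Tx|\ge|x|/2$ for every $x$ with at most $k$ nonzero coordinates. Hence $|u^{(1)}|$ is bounded.
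\end{proof}

Let $\omega^\star\in\Omega$ correspond to the given solution, so that $T(0,\omega^\star)\to\omega^\star$. Fix $t<1$, and let $(\beta_t,u_t)$ solve (\ref{kkt}) at $(t,(1-t)\omega^\star)$. Lemma \ref{char}, with $c=\omega^\star$, $d=0$ and $t_0=0$, gives $T(t,(1-t)\omega^\star)\to\omega^\star$. By (\ref{conc4}) and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{lim}
|\Pi\beta_t|^2\to v^\star,\qquad e^T\beta_t\to R^\star,\qquad|u_t|^2\to\xi_0^\star.
\end{equation}
Apply (\ref{stab}) to $(\beta_t,u_t)$ and $(\beta',u')=(\hat\beta,\hat u)$. By Lemma \ref{bound}, the two vectors in parentheses have norm $O(\sqrt{1-t})$. By (\ref{lim}) and Lemma \ref{bound}, the upper limits of $|\Delta\beta|$ and $|\Delta u|$ are bounded independently of $t$. So, almost surely,
\[
\limsup_{n\to\infty}|\beta_t-\hat\beta|^2\le C\sqrt{1-t},
\]
with $C$ independent of $t$. Letting $t\uparrow1$ along a sequence, we obtain $e^T\hat\beta\to R^\star$ and $|\Pi\hat\beta|^2\to v^\star=q_0^\star-R^{\star2}$. These give the first two limits in the proposition.

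For a fresh pair, the decomposition of Step 1 shows that $y_{new}\bx_{new}^T\hat\theta/\sqrt p$ has, given the data, the law of $(e^T\hat\beta)S_{new}+|\Pi\hat\beta|Z$. Here $S_{new}$ is independent of $Z$ and converges in law to $S$. Since $v^\star>0$, the limit $R^\star S+\sqrt{v^\star}Z$ has no atom at $0$. Hence $\cE_n\to\cE^\star$ almost surely. \qed

\section*{Proof of Proposition \ref{prop2}}

We first construct approximate solutions. Fix $\delta\in(0,1)$ and put $d=(\delta^2,\delta^2,\delta,\delta,0,0)$. Compare the solution of (\ref{kkt}) at $(1,d)$ with $(\hat\beta,\hat u)$. By (\ref{stab}) and Lemma \ref{bound}, almost surely for large $n$,
\[
\gamma|\Delta\beta|^2+\delta|\Delta u|^2\le C\delta(|\Delta\beta|+|\Delta u|),
\]
with $C$ independent of $\delta$. So $|\beta|$ and $|u|$ are bounded independently of $\delta$. By (\ref{conc4}), so is $\limsup_n|T_k(1,d)|$ for $k=1,2,5,6$.

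Choose a subsequence of $n$ along which $T(1,d)$ converges, say to $c$. The first four coordinates of $c$ are nonnegative, so $d+(1-t)c\in\Omega$ for all $t\in[0,1]$. Lemma \ref{char} with $t_0=1$ and $t=0$, together with (\ref{Psi}), gives $\Psi(d+c)=c$. Thus $\omega=d+c\in\Omega$ satisfies
\begin{equation}\label{approx}
\omega=d+\Psi(\omega).
\end{equation}
Its coordinates $v,\xi_0,R,\kappa$ are bounded independently of $\delta$, and so is $q=\delta+f_0\le1+C_2/\tau$. Let $\delta\to0$ along a sequence for which these five converge, and denote the limits by bars.

We claim that $\bar v>0$. Put $U=\chi(RS+\sqrt vZ,q)/q$. We have $f_3\ge f_1^2$ and $\sqrt{f_2}\ge f_0\ge1/(\xi+\tau/C_1)$. Therefore (\ref{approx}) implies
\begin{equation}\label{three}
\alpha EU^2\le\xi_0,\qquad(\xi-\delta)\sqrt v=-\alpha E(UZ),\qquad\sqrt{\xi_0}\le\sqrt v\,(\xi+\tau/C_1).
\end{equation}
Suppose that $\bar v=0$. Then $U$ converges almost surely to a function $\bar U$ of $S$ alone. If $\bar q>0$, this function is $\chi(\bar RS,\bar q)/\bar q$. If $\bar q=0$, it is $-V'(\bar RS)$. To see this, note that $-U$ is a subgradient of $V$ at $\psi(RS+\sqrt vZ,q)$, which tends to $\bar RS$. Moreover $V$ is almost surely differentiable at $\bar RS$: by hypothesis if $\bar R=0$, and because $S$ has a density otherwise.

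In both cases $\bar U>0$ on the event $V(\bar RS)>0$. This event has positive probability, since $V(0)>0$ and $|S|$ has the law of $|Z|$. Fatou's lemma and the first relation in (\ref{three}) give $\bar\xi_0>0$. On the other hand $U$ is bounded in $L^2$, so $E(UZ)\to E(\bar UZ)=0$. The other two relations then give $\xi\sqrt v\to0$ and $\bar\xi_0=0$. This contradiction proves the claim.

By (\ref{three}), $\xi$ now stays bounded, and so $q\ge1/(\xi+\tau/C_1)$ stays away from $0$. The formula for $\Psi$ is continuous on the set where $v,q>0$ and $\xi_0,\xi\ge0$. Passing to the limit in (\ref{approx}) along a further subsequence gives a fixed point of $\Psi$. By Step 4, it is a solution of (\ref{eqA})--(\ref{eqB}). \qed

\end{document}
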